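\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,booktabs,algorithmic}
\usepackage[section]{algorithm}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\newcommand{\real}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tran}{\mathcal{T}}
\newcommand{\lev}{\mathcal{L}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Global Convergence of the Hager--Zhang type Riemannian Conjugate Gradient Method with General Retractions and without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sakai, Sato, and Iiduka proved that the Hager--Zhang (HZ)-type Riemannian conjugate gradient method converges when the retraction is the exponential map and the objective function is strongly convex.
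We remove both restrictions, without changing the HZ parameter and without restarts.
Strong convexity is replaced by the condition that retraction curves have finite order of contact with the level sets at noncritical points.
The Wolfe steps may be computed by a standard bracketing line search whose first trial step is capped.
As a consequence, for every smooth function with compact sublevel sets, the method converges globally for almost every member of an explicit family of perturbations of any given retraction.
With the exponential map, the whole gradient sequence tends to zero for generic functions on compact manifolds and for all coercive analytic functions on $\real^n$.
We also show that exceptional retractions exist: the method can fail for $\norm{x}^2/2$ on $\real^2$.
\end{abstract}

\section{Introduction}\label{sec:1}
Eigenvalue computation, low-rank approximation, and many other tasks lead to minimization problems on Riemannian manifolds \cite{AMS}.
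Riemannian conjugate gradient (RCG) methods suit large instances because they store only a few tangent vectors.
Implementations usually move along an inexpensive retraction instead of a geodesic.
Moreover, the objective function is rarely convex; on a compact connected manifold, every geodesically convex function is constant.
A convergence theory for RCG methods should therefore allow general retractions and nonconvex functions.

\subsection{Previous results}
Such a theory exists for the Fletcher--Reeves method \cite{RW,SatoIwai}, the Dai--Yuan method \cite{SatoDY}, and hybrid methods whose parameters are dominated by one of these two \cite{SI21,Sato22}.
It also exists for memoryless quasi-Newton methods in which the gradient difference is regularized or damped to enforce a uniform curvature bound \cite{NNTY,SI24}.
In these works, global convergence means that the gradient norms have limit inferior zero.

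Less is known about the parameter of Hager and Zhang (HZ) \cite{HZ}.
In Euclidean space, they proved convergence for strongly convex functions, and they truncated the parameter to treat nonconvex ones.
With exact line searches, the untruncated method is the Polak--Ribi\`ere--Polyak (PRP) method, which can fail on $C^2$ functions with bounded level sets, as Powell showed \cite{Powell84}.
Diao \cite{Diao} recently gave a smooth example, with unbounded iterates, for arbitrary Wolfe constants.

On manifolds, Sakai and Iiduka \cite{SI21} established the sufficient descent property of the HZ-type method for general retractions.
The work closest to ours is that of Sakai, Sato, and Iiduka \cite[Theorem 3.3]{SSI}.
They proved that the gradients tend to zero under the Wolfe conditions if the retraction is the exponential map and the function is strongly convex and satisfies two Lipschitz conditions.
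They left general retractions for future work.

\subsection{Goals}
We ask two questions.
Does the theorem in \cite{SSI} extend to general retractions?
Does the untruncated method converge on a large class of nonconvex functions, despite Powell's example?

\subsection{Contributions}
Our main result, Theorem \ref{thm:main}, replaces strong convexity with \emph{finite type}: along each retraction curve from a noncritical point, some derivative of the function is nonzero, of any order and either sign.
Besides the Wolfe conditions, we use an \emph{expansion condition} on the step size.
A bracketing line search with a capped first trial step satisfies it, and so does every Wolfe step in the setting of \cite{SSI}.
Thus, Theorem \ref{thm:main} contains the theorem in \cite{SSI}.

Theorem \ref{thm:generic} shows that finite type holds for every function and almost every retraction, and for every retraction and a generic function.
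Theorem \ref{thm:wolfe} improves on \cite{SSI} using the Wolfe conditions alone.
Theorem \ref{thm:counter} shows that neither finite type nor the expansion condition can be omitted for general retractions, even when the function is strongly convex.
Table \ref{table:1} summarizes the positive results.

\begin{table}[htbp]
\centering\small
\caption{Convergence of the HZ-type RCG method when the sublevel set is compact. W denotes the Wolfe conditions and E the expansion condition. Only the last row requires truncation.}\label{table:1}
\begin{tabular}{lllll}
\toprule
Reference & Function & Retraction & Steps & Conclusion\\
\midrule
\cite{SSI} & strongly convex & $\exp$ & W & $\norm{g_k}\to0$\\
Theorem \ref{thm:main} & finite type & any & W, E & $\liminf\norm{g_k}=0$\\
Theorem \ref{thm:main} & finite type & $\exp$ & W, E & $\norm{g_k}\to0$\\
Theorem \ref{thm:generic} & any & almost any & W, E & $\liminf\norm{g_k}=0$\\
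Theorem \ref{thm:wolfe}$^*$ & convex & $\exp$ & W & $\norm{g_k}\to0$\\
Theorem \ref{thm:wolfe}$^*$ & any & $\exp$ & W & $\liminf\norm{g_k}=0$\\
\bottomrule
\end{tabular}

\smallskip
$^*$On manifolds that carry some strongly convex function.
\end{table}

\subsection{Difficulty in proving Theorem \ref{thm:main}}
The proof in \cite{SSI} uses strong convexity to bound the search direction by a multiple of the gradient.
Without convexity, that argument is unavailable.
We start instead from two classical ideas.
Short steps make PRP-like parameters small \cite{Powell77,GN}.
Also, the steps of a suitably monotone method tend to zero if the function is not constant on any segment; this is the hemivariate condition of Ortega and Rheinboldt \cite[Section 14.1]{OR}.

Two obstacles remain.
First, a Wolfe step can jump over hills and valleys, and a line search cannot verify monotonicity on an interval.
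We show that, under finite type, the finitely many values sampled while the line search expands already force short steps.
Second, short steps by themselves give only a limit inferior.
To obtain a limit, we show that near a noncritical accumulation point the iterates would trace a geodesic inside a level set, even though negative parameters may reverse their direction arbitrarily often.

Section \ref{sec:2} introduces finite type and the line search.
Section \ref{sec:3} proves the convergence theorems, Section \ref{sec:4} gives the counterexamples, and Section \ref{sec:5} concludes.

\section{Mathematical Preliminaries}\label{sec:2}
\subsection{Notation, definitions, and lemma}
Throughout, $M$ is a connected complete Riemannian manifold of dimension $n$, and smooth means $C^\infty$.
We omit base points from norms and inner products.
We write $UM$ for the unit tangent bundle and $\Phi_s(u):=\frac{d}{ds}\exp_x(su)$ for the geodesic flow on it.

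\begin{problem}\label{pbl:main}
Given a smooth function $f:M\to\real$, minimize $f$ over $M$.
\end{problem}

\begin{definition}[Retraction and transport \cite{AMS,SatoIwai}]
A retraction is a smooth map $R:TM\to M$ whose restrictions $R_x$ to $T_xM$ satisfy $R_x(0)=x$ and $(dR_x)_0=\mathrm{id}$.
A vector transport is a family of linear maps $\tran_v:T_xM\to T_{R_x(v)}M$, smooth in $v\in TM$, with $\tran_0=\mathrm{id}$.
Its scaled version shortens $\tran_v(\xi)$ to length $\norm{\xi}$ whenever it is longer.
By a \emph{transport} we mean a vector transport or its scaled version.
\end{definition}

The main example is the differentiated retraction $\tran_v=(dR_x)_v$.

\begin{definition}
The pair $(R,\tran)$ \emph{follows geodesics} if, for each unit vector $u\in T_xM$ and each $\ell>0$, there is $s\in[0,\ell]$ such that $R_x(\ell u)=\exp_x(su)$ and $\tran_{\ell u}(u)$ is a positive multiple of $\Phi_s(u)$.
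\end{definition}

This holds with $s=\ell$ for the exponential map together with its differential or parallel transport.
It holds with $s=\arctan\ell$ for the retraction $(x+v)/\norm{x+v}$ on the unit sphere together with its differential.

\begin{definition}[Finite type]
For a unit vector $u\in T_xM$, let
\[
\psi_u(s):=f(R_x(su))-f(x).
\]
The point $x$ has \emph{type at most $m$} if, for every such $u$, at least one of $\psi_u'(0),\dots,\psi_u^{(m)}(0)$ is nonzero.
It has \emph{finite type} if this holds for some $m$, and \emph{infinite type} otherwise.
\end{definition}

Since unit spheres are compact, the points of type at most $m$ form an open set.
Hence a single $m$ serves for any compact set of points of finite type.
Also by compactness, at a point of infinite type there is a $u$ for which all derivatives of $\psi_u$ vanish at $0$.

Let $P_v$ denote parallel transport along $t\mapsto R_x(tv)$, $t\in[0,1]$.

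\begin{lemma}\label{lem:local}
For each compact $S\subset M$ and $r>0$, there is $L>0$ such that, for $x\in S$ and $v,\xi\in T_xM$ with $\norm v\le r$,
\begin{gather*}
\dist(x,R_x(v))\le L\norm v,\qquad
\norm{\tran_v(\xi)-P_v\xi}\le L\norm v\norm\xi,\\
\norm{\grad f(R_x(v))-P_v\grad f(x)}\le L\norm v .
\end{gather*}
\end{lemma}
\begin{proof}
The pairs $(x,v)$ in question form a compact set, on which $(dR_x)_v$ is bounded.
This gives the first bound.
For a vector transport, $P_v^{-1}\tran_v-\mathrm{id}$ and $P_v^{-1}\grad f(R_x(v))-\grad f(x)$ are smooth in $(x,v)$ and vanish at $v=0$, which gives the other two.
Scaling moves $\tran_v(\xi)$ by $\max\{0,\norm{\tran_v(\xi)}-\norm\xi\}\le\norm{\tran_v(\xi)-P_v\xi}$, so it at most doubles $L$.
\end{proof}

\subsection{RCG methods and Wolfe conditions}
With $g_k:=\grad f(x_k)$ and $\eta_0:=-g_0$, an RCG method iterates
\begin{equation}\label{eq:RCG}
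x_{k+1}=R_{x_k}(\alpha_k\eta_k),\qquad
\xi_k=\tran_{\alpha_k\eta_k}(\eta_k),\qquad
\eta_{k+1}=-g_{k+1}+\beta_{k+1}\xi_k .
\end{equation}
Let $\phi_k(\alpha):=f(R_{x_k}(\alpha\eta_k))$ and $0<c_1<c_2<1$.
As in \cite{SSI}, the Wolfe conditions on $\alpha_k>0$ are
\begin{align}
\phi_k(\alpha_k)&\le\phi_k(0)+c_1\alpha_k\ip{g_k}{\eta_k},\label{eq:W1}\\
\ip{g_{k+1}}{\xi_k}&\ge c_2\ip{g_k}{\eta_k}.\label{eq:W2}
\end{align}

\begin{definition}[Expansion condition]
Fix $\bar\alpha>0$, $\tau>1$, and $K\ge1$, independent of $k$.
The step size $\alpha_k$ satisfies the \emph{expansion condition} if there is $t_k$ with
\begin{equation}\label{eq:cap}
0<t_k\le\bar\alpha\,|\ip{g_k}{\eta_k}|/\norm{\eta_k}^2
\end{equation}
such that, for every integer $j\ge0$ with $\tau^jt_k<\alpha_k$,
\begin{equation}\label{eq:E}
|\phi_k(\tau^jt_k)-\phi_k(0)|\le K\,(\phi_k(0)-\phi_k(\alpha_k)).
\end{equation}
\end{definition}

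The constant $\bar\alpha$ may be arbitrarily large, and the cap applies to $t_k$, not to $\alpha_k$.
Algorithm \ref{alg:LS} is a bisection form of the usual bracketing search; see \cite[Algorithms 3.5 and 3.6]{NW} and \cite[Section 5.1]{SatoDY}.

\begin{algorithm}
\caption{Bracketing line search}\label{alg:LS}
\begin{algorithmic}[1]
\STATE Choose $t_k$ satisfying \eqref{eq:cap}. Set $a\leftarrow0$, $b\leftarrow\infty$, $\alpha\leftarrow t_k$.
\LOOP
\IF{$\alpha$ violates \eqref{eq:W1} or $\phi_k(\alpha)>\phi_k(a)$}
\STATE $b\leftarrow\alpha$
\ELSIF{$\phi_k'(\alpha)<c_2\phi_k'(0)$}
\STATE $a\leftarrow\alpha$
\ELSE
\STATE Return $\alpha_k:=\alpha$.
\ENDIF
\STATE Set $\alpha\leftarrow\tau\alpha$ if $b=\infty$, and $\alpha\leftarrow(a+b)/2$ otherwise.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:LS}
Let $f$ be bounded below and $\ip{g_k}{\eta_k}<0$.
\begin{enumerate}
\item[(i)] If $\tran$ is the differentiated retraction, scaled or not, then Algorithm \ref{alg:LS} terminates, and its output satisfies the Wolfe conditions and the expansion condition with $K=1$.
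\item[(ii)] If $\phi_k$ is convex on $[0,\alpha_k]$, then \eqref{eq:W1} implies \eqref{eq:E} with $K=1/c_1$ for every $t_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) At all times, $a$ satisfies \eqref{eq:W1} and $\phi_k'(a)<c_2\phi_k'(0)$, and the value $\phi_k(a)$ never increases.
Suppose the loop does not stop.
Since $f$ is bounded below, $b$ becomes finite, and then $a$ and $b$ tend to a common limit $a^*$ with $\phi_k'(a^*)\le c_2\phi_k'(0)$.
Either reason for setting $b$ gives $\phi_k(b)-\phi_k(a)>c_1\phi_k'(0)(b-a)$.
Thus $\phi_k'(a^*)\ge c_1\phi_k'(0)$, a contradiction.

The output satisfies \eqref{eq:W1}.
It satisfies \eqref{eq:W2} because $\ip{g_{k+1}}{\xi_k}=\sigma\phi_k'(\alpha_k)$ for some $\sigma\in(0,1]$.
Every $\tau^jt_k<\alpha_k$ was once the value of $a$, so $\phi_k(\alpha_k)\le\phi_k(\tau^jt_k)\le\phi_k(0)$.

(ii) For $0\le t\le\alpha_k$, we have $0\le\phi_k(0)-\phi_k(t)\le t|\phi_k'(0)|\le(\phi_k(0)-\phi_k(\alpha_k))/c_1$.
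\end{proof}

The strong Wolfe search in \cite{NW} also returns a value no larger than those at the trial steps it has expanded past.
It therefore satisfies the expansion condition when started at $t_k$ with expansion factor $\tau$.
For transports other than those in Lemma \ref{lem:LS}, the existence of admissible step sizes is part of our hypotheses.

\section{HZ-type RCG Method}\label{sec:3}
\subsection{Assumptions}
Let $\mu>1/4$, and put
\[
y_k:=g_{k+1}-\tran_{\alpha_k\eta_k}(g_k),\quad
p_k:=-\ip{g_k}{\eta_k},\quad e_k:=\ip{g_{k+1}}{\xi_k},\quad d_k:=e_k+p_k .
\]
The HZ parameter \cite{SI21,SSI} and its truncation \cite{HZ}, with a constant $\zeta>0$, are
\begin{align}
\beta_{k+1}^{\mathrm{HZ}}&:=\frac{\ip{g_{k+1}}{y_k}}{d_k}-\mu\frac{\norm{y_k}^2e_k}{d_k^2},\label{eq:HZ}\\
\hat\beta_{k+1}^{\mathrm{HZ}}&:=\max\Bigl\{\beta_{k+1}^{\mathrm{HZ}},\,-\frac1{\norm{\eta_k}\min\{\zeta,\norm{g_k}\}}\Bigr\}.\label{eq:HZ+}
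\end{align}
The \emph{HZ-type RCG method} for Problem \ref{pbl:main} is \eqref{eq:RCG} with Wolfe step sizes and the parameter \eqref{eq:HZ}.
All results below also hold for \eqref{eq:HZ+}; only Theorem \ref{thm:wolfe}(ii) requires it.
The method stops if $g_k=0$, so we assume that $g_k\ne0$ for all $k$.

\begin{assumption}\label{asm:level}
The sublevel set $\lev:=\{x\in M:f(x)\le f(x_0)\}$ is compact.
\end{assumption}

\begin{assumption}\label{asm:type}
Every noncritical point of $f$ in $\lev$ has finite type.
\end{assumption}

Assumption \ref{asm:level} is in force throughout this section.
Assumption \ref{asm:type} is used only where stated.
We write
\[
\gamma_k:=\norm{g_k},\quad u_k:=\frac{\eta_k}{\norm{\eta_k}},\quad
\theta_k:=\frac{p_k}{\norm{\eta_k}},\quad \ell_k:=\alpha_k\norm{\eta_k},\quad
\Delta_k:=f(x_k)-f(x_{k+1}).
\]
Thus $\theta_k$ is the rate of descent in the direction $u_k$, and $\ell_k$ is the step length.
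The Wolfe conditions become
\begin{equation}\label{eq:W}
\Delta_k\ge c_1\alpha_kp_k=c_1\ell_k\theta_k,\qquad d_k\ge(1-c_2)p_k .
\end{equation}
The letters $c$ and $C$ denote positive constants that are independent of the iteration and may change from line to line.

\subsection{Convergence results}
The first lemma is the known sufficient descent property \cite{HZ,SI21}.
We include its short proof.

\begin{lemma}\label{lem:descent}
The parameters are well defined, and $p_k\ge\kappa\gamma_k^2$ for all $k$, where $\kappa:=1-1/(4\mu)$.
\end{lemma}
\begin{proof}
We have $p_0=\gamma_0^2$.
If $p_k>0$, then $d_k>0$ by \eqref{eq:W}.
With $z:=(e_k/d_k)y_k$,
\[
\beta_{k+1}^{\mathrm{HZ}}e_k=\ip{g_{k+1}}z-\mu\norm z^2\le\gamma_{k+1}^2/(4\mu).
\]
Both parameters equal $\sigma\beta^{\mathrm{HZ}}_{k+1}$ for some $\sigma\in[0,1]$.
Hence $p_{k+1}=\gamma_{k+1}^2-\beta_{k+1}e_k\ge\kappa\gamma_{k+1}^2$.
\end{proof}

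Consequently, $x_k\in\lev$, the values $f(x_k)$ decrease strictly to a limit $f_\infty$, and $\sum_k\Delta_k<\infty$.
Let
\[
D_k:=f(x_k)-f_\infty,\qquad
\lambda_k:=\theta_k+\norm{y_k}\sqrt{p_k/d_k},\qquad
\rho_k:=\lambda_k/\gamma_{k+1}.
\]
The next lemma adapts two observations of Gilbert and Nocedal \cite{GN}: short steps nearly restart the method, and long search directions turn slowly.

\begin{lemma}\label{lem:key}
\begin{enumerate}
\item[(i)] For each $r>0$, there is $C$ such that, whenever $\ell_k\le r$,
\begin{equation}\label{eq:key}
\theta_k\le\lambda_k\le C\ell_k,\qquad
\frac{\theta_k}{\theta_{k+1}}\le C(\rho_k+\rho_k^2).
\end{equation}
\item[(ii)] Suppose $\xi_k\neq0$. Let $\varepsilon_k:=1$ if $\beta_{k+1}\ge0$ and $\varepsilon_k:=-1$ otherwise. Then
\begin{equation}\label{eq:turn}
\Bigl\lVert u_{k+1}-\varepsilon_k\frac{\xi_k}{\norm{\xi_k}}\Bigr\rVert\le\frac{2\theta_{k+1}}{\kappa\gamma_{k+1}} .
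\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $P:=P_{\alpha_k\eta_k}$.
The gradient is bounded on $\lev$, so Lemma \ref{lem:local} gives $\norm{y_k}\le C\ell_k$, $\norm{\xi_k}\le C\norm{\eta_k}$, and
\[
(1-c_2)p_k\le d_k=\ip{g_{k+1}}{\xi_k-P\eta_k}+\ip{g_{k+1}-Pg_k}{P\eta_k}\le C\ell_k\norm{\eta_k}.
\]
Thus $\lambda_k\le C\ell_k$.
Since $-p_k\le e_k\le d_k$, both $p_k/d_k$ and $|e_k|/d_k$ are at most $1/(1-c_2)$.
Therefore,
\[
p_k|\beta_{k+1}|\le\gamma_{k+1}\norm{y_k}\frac{p_k}{d_k}+\mu\norm{y_k}^2\frac{p_k}{d_k}\frac{|e_k|}{d_k}
\le\frac{\gamma_{k+1}\lambda_k+\mu\lambda_k^2}{1-c_2}.
\]
It follows that
\[
\theta_k\norm{\eta_{k+1}}\le\theta_k\gamma_{k+1}+Cp_k|\beta_{k+1}|\le C(\gamma_{k+1}\lambda_k+\lambda_k^2).
\]
Dividing by $p_{k+1}\ge\kappa\gamma_{k+1}^2$ proves \eqref{eq:key}.

(ii) We have $u_{k+1}=-g_{k+1}/\norm{\eta_{k+1}}+b\,\varepsilon_k\xi_k/\norm{\xi_k}$ with $b\ge0$.
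Taking norms gives $|b-1|\le\gamma_{k+1}/\norm{\eta_{k+1}}$.
Hence the left side of \eqref{eq:turn} is at most $2\gamma_{k+1}/\norm{\eta_{k+1}}=2\gamma_{k+1}\theta_{k+1}/p_{k+1}$, and Lemma \ref{lem:descent} applies.
\end{proof}

The following lemma takes over the role of strong convexity.

\begin{lemma}\label{lem:short}
Suppose the step sizes satisfy the expansion condition.
Let $S$ be a compact set of points of type at most $m$, where $m\ge2$.
Then there is $C$ such that
\[
\min\{\ell_k,1\}^m\le C\Delta_k\qquad\text{whenever }x_k\in S .
\]
\end{lemma}
\begin{proof}
Uniformly over unit vectors $u$ based in $S$ and $s\in[0,1]$,
\[
\psi_u(s)=\sum_{i=1}^ma_i(u)s^i+O(s^{m+1}),\qquad\max_i|a_i(u)|\ge c .
\]
The matrix $(\tau^{-ij})$, with $0\le j\le m-1$ and $1\le i\le m$, is a Vandermonde matrix with distinct nodes $\tau^{-i}$, so it is invertible.
Applying it to the vector $(a_i(u)s^i)_i$, we find $s_0\in(0,1]$ and $c'>0$ such that, for $0<s\le s_0$,
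\begin{equation}\label{eq:vander}
\max_{0\le j<m}|\psi_u(\tau^{-j}s)|\ge c\max_i|a_i(u)|s^i-Cs^{m+1}\ge c's^m .
\end{equation}

Let $x_k\in S$, $r:=\min\{\ell_k,s_0\}$, and $r_0:=t_k\norm{\eta_k}$.
By \eqref{eq:cap}, $r_0\le\bar\alpha\theta_k$.
If $r\le\tau^{m-1}r_0$, then $\theta_k\ge cr$, and \eqref{eq:W} gives $\Delta_k\ge cr^2\ge cr^m$.

Otherwise, let $J$ be the largest integer with $s:=\tau^Jr_0<r$.
Then $J\ge m-1$ and $s\ge r/\tau$.
For $0\le j<m$, we have $J-j\ge0$ and $\tau^{J-j}t_k<\alpha_k$, so \eqref{eq:E} gives
\[
|\psi_{u_k}(\tau^{-j}s)|=|\phi_k(\tau^{J-j}t_k)-\phi_k(0)|\le K\Delta_k .
\]
By \eqref{eq:vander}, $\Delta_k\ge cr^m$ again.
Finally, $r\ge s_0\min\{\ell_k,1\}$.
\end{proof}

Rates follow by multiplying the ratios in \eqref{eq:key}.

\begin{lemma}\label{lem:rate}
Suppose that $\sup_k\ell_k<\infty$ and that $\lambda_k^m\le C\Delta_k$ for all large $k$, where $m\ge2$.
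Then $\min_{k\le N}\gamma_k=o(N^{-1/m})$.
If, in addition, $m=2$ and $D_k\le C\gamma_k^2$ for all large $k$, then $D_k\to0$ R-linearly.
\end{lemma}
\begin{proof}
Fix a large $k_0$.
Since $\theta_k\le\lambda_k\to0$, for all large $N$ we have
\begin{equation}\label{eq:prod}
1\le\frac{\theta_{k_0}}{\theta_N}\le\prod_{k=k_0}^{N-1}C(\rho_k+\rho_k^2).
\end{equation}
Let $\bar\rho^{\,m}$ be the average of $\rho_k^m$ over $k_0\le k<N$.
The arithmetic--geometric and power mean inequalities give $1\le C(\bar\rho+\bar\rho^2)$.
Thus $\bar\rho\ge c$, with $c$ independent of $k_0$ and $N$, and
\[
(N-k_0)\min_{k\le N}\gamma_k^m\le C\sum_{k\ge k_0}\lambda_k^m\le CD_{k_0}.
\]
Letting $N\to\infty$ and then $k_0\to\infty$ proves the first claim.

For the second, let $q_k:=D_k/D_{k+1}>1$, so that $\rho_k^2\le C(q_k-1)$.
For $q\ge1$, the inequality $q-1\le q\log q$ shows that both $\sqrt{q-1}$ and $q-1$ are at most $q\sqrt{\log q}$.
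Let $s$ be the average of $\log q_k$ over $k_0\le k<N$.
Then \eqref{eq:prod} and the arithmetic--geometric mean inequality give $1\le Ce^s\sqrt s$.
Hence $s\ge c$, that is, $D_N\le e^{-c(N-k_0)}D_{k_0}$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $\{x_k\}$ be generated by the HZ-type RCG method, with any retraction and transport, under Assumption \ref{asm:level}.
Suppose the step sizes satisfy the Wolfe conditions and the expansion condition.
\begin{enumerate}
\item[(i)] Some accumulation point of $\{x_k\}$ is critical or has infinite type.
In particular, Assumption \ref{asm:type} implies $\liminf_{k\to\infty}\norm{g_k}=0$.
\item[(ii)] If $(R,\tran)$ follows geodesics, then every accumulation point is critical or has infinite type.
In particular, Assumption \ref{asm:type} then implies $\lim_{k\to\infty}\norm{g_k}=0$.
\item[(iii)] If every point of $\lev$ has type at most $m$, where $m\ge2$, then $\dist(x_k,x_{k+1})\to0$ and
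\[
\min_{k\le N}\norm{g_k}=o(N^{-1/m}).
\]
\item[(iv)] If an accumulation point $x^*$ is critical and $\Hess f(x^*)$ is positive definite, then $x_k\to x^*$ R-linearly.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $S$ be any compact set of noncritical points of finite type, and let $I:=\{k:x_k\in S\}$.
As $k\to\infty$ in $I$, Lemma \ref{lem:short} gives $\ell_k\to0$.
By Lemma \ref{lem:local}, $\gamma_{k+1}$ is then bounded away from zero, so $\rho_k\to0$ by \eqref{eq:key}.
Consequently,
\begin{equation}\label{eq:double}
\ell_k,\theta_k\to0\ \text{ along }I,\qquad \theta_{k+1}\ge2\theta_k\ \text{ for all large }k\in I.
\end{equation}
Since $\theta_k>0$, the set $I$ cannot contain all large integers.

(i) Suppose every accumulation point is noncritical and of finite type.
These are open properties, so they hold on a compact neighborhood $S$ of the compact set of accumulation points.
Since $\lev$ is compact, $S$ contains $x_k$ for all large $k$, which we have just excluded.

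(ii) Suppose $x^*$ is a noncritical accumulation point of finite type, and take $S$ to be a small compact neighborhood of $x^*$.
By hypothesis, $\xi_k/\norm{\xi_k}=\Phi_s(u_k)$ for some $s\in[0,\ell_k]$.
Using \eqref{eq:turn} and $\Phi_{-s}(-u)=-\Phi_s(u)$, we can choose signs recursively so that the vectors $w_k=\pm u_k$ satisfy
\begin{equation}\label{eq:shadow}
\norm{w_{k+1}-\Phi_{s_k}(w_k)}\le\frac{2\theta_{k+1}}{\kappa\gamma_{k+1}}\qquad\text{for some }s_k\text{ with }|s_k|\le\ell_k .
\end{equation}
Both vectors on the left are based at $x_{k+1}$.
Choose indices $a_j\to\infty$ such that $w_{a_j}$ tends to a unit vector $w^*\in T_{x^*}M$.

The generator of $\Phi$ does not vanish on $UM$.
By the flow box theorem, there are coordinates $(\sigma,z)\in\real\times\real^{2n-2}$ on a neighborhood $W=\{|\sigma|<2\delta,\ |z|<2\delta\}$ of $w^*=(0,0)$ in which $\Phi_s(\sigma,z)=(\sigma+s,z)$.
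Take $\delta$ so small that all vectors in $W$ are based in $S$, and let $Q:=\{|\sigma|\le\delta,\ |z|\le\delta\}$.

Let $k$ be large and $w_k=(\sigma_k,z_k)\in Q$.
Then $k\in I$ and $\ell_k\le\delta/2$, so $\Phi_{s_k}(w_k)$ lies in a fixed compact subset of $W$.
In particular, $k+1\in I$, and so $\theta_{k+1}$ is small by \eqref{eq:double}.
Now \eqref{eq:shadow} shows that $w_{k+1}\in W$ and
\begin{equation}\label{eq:coord}
|\sigma_{k+1}-\sigma_k|\le\ell_k+C\theta_{k+1},\qquad|z_{k+1}-z_k|\le C\theta_{k+1}.
\end{equation}
For large $j$, we have $w_{a_j}\in Q$.
Since $I$ omits arbitrarily large integers, there is a first index $b_j>a_j$ with $w_{b_j}\notin Q$.
All of $a_j,\dots,b_j$ belong to $I$, so \eqref{eq:double} gives
\[
\sum_{k=a_j}^{b_j}\theta_k\le2\theta_{b_j}\to0\qquad(j\to\infty).
\]
By \eqref{eq:coord}, $\max_{a_j\le k\le b_j}|z_k|\to0$.
Hence $|\sigma_{b_j}|>\delta$ for large $j$.
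Passing to a subsequence, we may assume that the $\sigma_{b_j}$ have a common sign $\varepsilon$.

Between $a_j$ and $b_j$, the increments of $\sigma_k$ tend to zero uniformly, and $\sigma_{a_j}\to0$.
Thus, for each $\sigma\in[0,\delta]$, there are $k_j\in[a_j,b_j]$ with $w_{k_j}\to(\varepsilon\sigma,0)=\Phi_{\varepsilon\sigma}(w^*)$.
It follows that
\[
f(\exp_{x^*}(\sigma\varepsilon w^*))=f_\infty=f(x^*)\qquad(0\le\sigma\le\delta).
\]
Since $(R,\tran)$ follows geodesics, $\psi_{\varepsilon w^*}$ vanishes on $[0,\delta]$.
This contradicts the finite type of $x^*$.

(iii) Lemma \ref{lem:short} with $S=\lev$ gives $\ell_k\to0$ and $\ell_k^m\le C\Delta_k$ for large $k$.
The claims follow from Lemma \ref{lem:local}, \eqref{eq:key}, and Lemma \ref{lem:rate}.

(iv) At the critical point $x^*$, we have $\psi_u''(0)=\ip{\Hess f(x^*)[u]}u>0$ for any retraction.
Also, $f(x^*)=f_\infty$.
Hence, on a small closed ball $B$ about $x^*$, every point has type at most $2$ and
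\[
c\dist(x,x^*)^2\le f(x)-f_\infty\le C\norm{\grad f(x)}^2 .
\]
If $k$ is large and $x_k\in B$, then $\dist(x_k,x^*)\le C\sqrt{D_k}$.
Lemmas \ref{lem:local} and \ref{lem:short} also give $\dist(x_k,x_{k+1})\le C\sqrt{D_k}$, so $x_{k+1}\in B$.
The iterates therefore eventually stay in $B$, where $\lambda_k^2\le C\ell_k^2\le C\Delta_k$.
By Lemma \ref{lem:rate}, $D_k\to0$ R-linearly, and so does $\dist(x_k,x^*)$.
\end{proof}

We next show that infinite type is exceptional.
Fix smooth functions $h_1,\dots,h_l$ whose gradients span every tangent space, such as the coordinates of an embedding of $M$ in $\real^l$.
For $a=(a_{ji})\in\real^{(2n-1)\times l}$, define
\[
R^a_x(v):=R_x\Bigl(v+\sum_{j=1}^{2n-1}\norm v^{2j}\sum_{i=1}^la_{ji}\grad h_i(x)\Bigr).
\]
Each $R^a$ is a retraction, and $R^0=R$.

\begin{theorem}\label{thm:generic}
Consider runs of the HZ-type RCG method that satisfy Assumption \ref{asm:level}, the Wolfe conditions, and the expansion condition.
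\begin{enumerate}
\item[(i)] Let $f$ and $R$ be arbitrary.
For Lebesgue-almost every $a$, every run with the retraction $R^a$ satisfies $\liminf_k\norm{g_k}=0$.
\item[(ii)] Let $M$ be compact and $R$ arbitrary.
For all $f$ in an open dense subset of $C^\infty(M)$, every run satisfies $\min_{k\le N}\norm{g_k}=o(N^{-1/(2n)})$.
If $(R,\tran)$ follows geodesics, then $x_k$ also converges to a critical point.
\item[(iii)] Let $M$ be a Hadamard manifold with a real-analytic metric, such as $\real^n$, and let $R=\exp$ and $\tran=d\exp$.
For every real-analytic $f$, every run satisfies $\norm{g_k}\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use a standard transversality argument (cf.\ \cite[Chapter 3]{Hirsch}).
Let $\Sigma$ be a manifold, $V$ a finite-dimensional vector space, and $F:\Sigma\times V\to\real^{1+\dim\Sigma}$ a submersion.
Then $F^{-1}(0)$ is empty or a manifold of dimension $\dim V-1$, so its projection to $V$ is a null set.
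Thus $F(\cdot,a)$ has no zero for almost every $a\in V$.

(i) Let $\Sigma$ consist of the unit vectors that are based at noncritical points and orthogonal to $\grad f$.
It is a manifold of dimension $2n-2$, or empty if $n=1$.
Let $\psi_u^a(s):=f(R^a_x(su))-f(x)$ and
\[
F(u,a):=\bigl((\psi^a_u)^{(2j)}(0)\bigr)_{j=1}^{2n-1}.
\]
The chain rule gives
\[
\frac{\partial\psi^a_u(s)}{\partial a_{ji}}=s^{2j}\ip{\grad f(x)}{\grad h_i(x)}+O(s^{2j+1}).
\]
Choose $i$ for which this inner product is nonzero.
The Jacobian of $F$ with respect to $a_{1i},\dots,a_{2n-1,i}$ is then triangular with nonzero diagonal, so $F$ is a submersion.
Unit vectors at noncritical points that are not in $\Sigma$ have $(\psi_u^a)'(0)\ne0$.
Hence, for almost every $a$, every noncritical point has type at most $4n-2$ with respect to $R^a$.
Theorem \ref{thm:main}(i) applies.

(ii) Since $UM$ is compact, the functions for which every point has type at most $2n$ form an open set.
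To prove density, fix $f$, and let $V$ be the space of polynomials of degree at most $2n$ in $h_1,\dots,h_l$.
For $(u,q)\in UM\times V$, let $F(u,q)$ list the derivatives of orders $1,\dots,2n$ of $(f+q)(R_x(su))$ at $s=0$.
Given $u$, choose $i$ with $dh_i(u)\ne0$, and put $q_j:=((h_i-h_i(x))/dh_i(u))^j\in V$ for $1\le j\le2n$.
Then $q_j(R_x(su))=s^j+O(s^{j+1})$, so $F$ is a submersion.
As $\dim UM=2n-1$, every point has type at most $2n$ for $f+q$, for almost every $q$.

Intersect this open dense set with the set of Morse functions, which is also open and dense \cite[Chapter 6]{Hirsch}.
Theorem \ref{thm:main}(iii) gives the rate and $\dist(x_k,x_{k+1})\to0$.
If $(R,\tran)$ follows geodesics, Theorem \ref{thm:main}(ii) shows that all accumulation points lie in the finite set of critical points.
Since the steps tend to zero, there is only one accumulation point.

(iii) If $x\in\lev$ had infinite type, some $\psi_u$ would have a zero Taylor series at $0$.
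Being analytic, it would vanish on $\real$.
The compact set $\lev$ would then contain a complete geodesic, which is impossible in a Hadamard manifold.
Theorem \ref{thm:main}(ii) applies.
\end{proof}

The assumptions in \cite{SSI} force $M$ to carry a strongly convex function.
On such manifolds, which include all Hadamard manifolds, we obtain two results that need neither finite type nor the expansion condition.
The second is a Riemannian counterpart of \cite[Theorem 3.2]{HZ}.

\begin{theorem}\label{thm:wolfe}
Suppose $M$ carries a smooth function $H$ with $\Hess H\succeq\mathrm{id}$.
Let $\{x_k\}$ be generated by the HZ-type RCG method with $R=\exp$, $\tran=d\exp$, and arbitrary Wolfe step sizes, under Assumption \ref{asm:level}.
\begin{enumerate}
\item[(i)] If $f$ is geodesically convex, then $f(x_k)\to\min f$, $\norm{g_k}\to0$, and $\min_{k\le N}\norm{g_k}=o(N^{-1/2})$.
\item[(ii)] If the parameter \eqref{eq:HZ+} is used, then $\liminf_k\norm{g_k}=0$ for every smooth $f$.
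\end{enumerate}
\end{theorem}
\begin{proof}
Here $\xi_k=\norm{\eta_k}\Phi_{\ell_k}(u_k)$.
Integrating $\Hess H$ along the $k$-th step gives
\begin{equation}\label{eq:escape}
\ip{\grad H(x_{k+1})}{\Phi_{\ell_k}(u_k)}-\ip{\grad H(x_k)}{u_k}\ge\ell_k .
\end{equation}
Hence $\ell_k\le r:=2\max_\lev\norm{\grad H}$, and \eqref{eq:key} holds for all $k$.
By \eqref{eq:W},
\begin{equation}\label{eq:zout}
\theta_k^2\le C\theta_k\ell_k\le C\Delta_k .
\end{equation}

(i) Put $v:=\alpha_k\eta_k$ and $\bar w:=-\alpha_k\xi_k$, so that $\exp_{x_{k+1}}(\bar w)=x_k$.
We recall why
\begin{equation}\label{eq:adj}
(d\exp_{x_{k+1}})_{\bar w}^{\,*}=(d\exp_{x_k})_v .
\end{equation}
Let $X$ and $Y$ be the Jacobi fields along $t\mapsto\exp_{x_k}(tv)$ with $X(0)=0$, $X'(0)=a$, $Y(1)=0$, and $Y'(1)=-b$.
Then $X(1)=(d\exp_{x_k})_v(a)$ and $Y(0)=(d\exp_{x_{k+1}})_{\bar w}(b)$.
The Wronskian $\ip{X'}Y-\ip X{Y'}$ is constant, so $\ip a{Y(0)}=\ip{X(1)}b$, which is \eqref{eq:adj}.

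We now adapt the Euclidean proof of cocoercivity \cite[Theorem 2.1.5]{Nesterov}.
By convexity,
\[
G(w):=f(\exp_{x_{k+1}}(w))-f(x_{k+1})-\ip{g_{k+1}}w\ge0\qquad(w\in T_{x_{k+1}}M).
\]
By \eqref{eq:adj}, $\nabla G(\bar w)=-y_k$.
Convexity also gives $\Delta_k\le\alpha_kp_k$, so $G(\bar w)=\Delta_k+\alpha_ke_k\le\alpha_kd_k$.
Since $\lev$ is compact, a constant $\Lambda$ independent of $k$ bounds both $\norm{\nabla G}$ and $\norm{\nabla^2G}$ on $\{\norm w\le r+1\}$.
Thus
\[
0\le G(\bar w+y_k/\Lambda)\le G(\bar w)-\norm{y_k}^2/(2\Lambda),
\]
and so $\norm{y_k}^2p_k/d_k\le2\Lambda\alpha_kp_k\le C\Delta_k$.
Together with \eqref{eq:zout}, this yields $\lambda_k^2\le C\Delta_k$, and Lemma \ref{lem:rate} gives the rate.
In particular, some accumulation point is critical, and hence a global minimizer.
Therefore $f_\infty=\min f$, every accumulation point is a minimizer, and $\gamma_k\to0$.

(ii) Suppose $\inf_k\gamma_k>0$.
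By \eqref{eq:zout}, $\theta_k\to0$, so $\norm{\eta_k}\ge\kappa\gamma_k^2/\theta_k\to\infty$.
If $\beta_{k+1}<0$, then \eqref{eq:HZ+} gives $\norm{\eta_{k+1}}\le C$.
Hence $\beta_{k+1}\ge0$ for large $k$, and \eqref{eq:turn} gives $\norm{u_{k+1}-\Phi_{\ell_k}(u_k)}\to0$.
By \eqref{eq:escape}, the bounded sequence $A_k:=\ip{\grad H(x_k)}{u_k}$ satisfies $A_{k+1}-A_k\ge\ell_k-o(1)$.
Thus $N^{-1}\sum_{k<N}\ell_k\to0$.
On the other hand, \eqref{eq:key} gives $\theta_k/\theta_{k+1}\le C\ell_k$, so
\[
\frac{\theta_0}{\theta_N}\le\Bigl(\frac CN\sum_{k<N}\ell_k\Bigr)^N\to0 .
\]
This contradicts $\theta_N\to0$.
\end{proof}

\subsection{Comparison with the previous HZ-type results}
Suppose, as in \cite[Theorem 3.3]{SSI}, that $R=\exp$, $\tran=d\exp$, and $f$ is strongly convex.
Then $\lev$ is closed and bounded, hence compact.
Every point has type at most $2$, and every Wolfe step satisfies the expansion condition by Lemma \ref{lem:LS}(ii).
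Theorem \ref{thm:main} therefore gives $\norm{g_k}\to0$, together with R-linear convergence of $x_k$, without the two Lipschitz assumptions in \cite{SSI}.

For $M=\real^n$, the nonconvex theorem in \cite{HZ} allows arbitrary Wolfe steps and less smoothness, but it requires truncation and yields a limit inferior.
Theorem \ref{thm:generic}(iii) gives $\nabla f(x_k)\to0$ for the untruncated method with Algorithm \ref{alg:LS} on every coercive analytic function.
We are not aware of an earlier proof of this, even in the Euclidean case.

Structured problems can have points of infinite type for a standard retraction.
For example, $x_1^2+x_2^2-x_3^2-x_4^2$ vanishes on a great circle of the unit sphere in $\real^4$.
Theorem \ref{thm:generic}(i) covers such problems, including both test problems in \cite{SSI}, after an arbitrarily small generic choice of $a$.
The objective function is left unchanged.

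\section{Counterexamples}\label{sec:4}
The next theorem shows that the result of \cite{SSI} becomes false if the exponential map is simply replaced by an arbitrary retraction.
As in the Euclidean examples \cite{Powell84,Diao}, the search directions become tangent to a level set at a geometric rate.
Here the retraction causes this behavior, and the function is quadratic.

\begin{theorem}\label{thm:counter}
Let $0<c_1<c_2<1$ and $f(x)=\norm x^2/2$ on the Euclidean plane.
For each $\nu\in\{0,1\}$, there is a retraction, equal to $x+v$ outside a compact subset of $T\real^2$, with the following property.
The HZ-type RCG method with the differentiated retraction, scaled or not, and with either \eqref{eq:HZ} or \eqref{eq:HZ+}, has a run in which \eqref{eq:W1} holds, $\phi_k'(\alpha_k)=0$, and $\norm{g_k}>1$ for all $k$.
Moreover:
\begin{enumerate}
\item[(i)] for $\nu=0$, the expansion condition holds;
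\item[(ii)] for $\nu=1$, every accumulation point has type at most $2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Identify $\real^2$ with $\mathbb C$, and choose $\delta\in(0,1/16]$ with $(1-4\delta)^2\ge c_1$.

\emph{The retraction.}
Let $\chi(b):=1-3b^2+2b^3$ and $\omega(b):=1-5b+3b^2$.
For $x=re^{i\vartheta}\ne0$ and $v=(a+i\delta rb)e^{i\vartheta}$ with $a,b\in\real$, set
\[
\tilde R_x(v):=\bigl(1+(r-1)\chi(b)+a\,\omega(b)+\nu b^2(1-b)^2\bigr)e^{i(\vartheta+\delta b)} .
\]
Also set $\hat R_x(v):=x+v+Av^2+Bv^3$.
By Hermite interpolation, we can choose $A,B\in\mathbb C$ so that $\hat R_2$ has value $1+4\delta$ and complex derivative $-i$ at $v=-1/2$.
Both maps have the form $x+v+O(|v|^2)$.
Multiplying the two remainders by cutoff functions with disjoint compact supports and adding them to $x+v$, we obtain a retraction $R$ that equals $\tilde R$ near $\{1\le|x|\le5/4,\ |v|\le1\}$ and $\hat R$ near $\{x=2,\ |v|\le1\}$.

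\emph{The first step.}
Write $r_k:=|x_k|=\norm{g_k}$.
Take $x_0=2$ and $\alpha_0=1/4$.
Then $x_1=1+4\delta$, and the transport is multiplication by $-i$.
Hence $\xi_0=2i$, $e_0=0$, and $y_0=x_1+2i$.
Condition \eqref{eq:W1} holds because $\Delta_0\ge1=\alpha_0p_0$.
We obtain $\beta_1=r_1^2/4$ and $\eta_1=x_1(-1+ir_1/2)$.

\emph{The remaining steps.}
We claim that, for $k\ge1$,
\begin{equation}\label{eq:ind}
\begin{gathered}
\eta_k=x_k(-1+i\delta b_k),\qquad b_k\ge\frac1{2\delta},\qquad1<r_k\le1+4\delta,\\
z_k:=(r_k-1)b_k/r_k\in[2-4\delta,2].
\end{gathered}
\end{equation}
This holds for $k=1$, with $b_1=r_1/(2\delta)$ and $z_1=2$.
Assume it for $k$, and take $\alpha_k:=1/b_k$.
For $s\in[0,1]$, the vector $s\alpha_k\eta_k$ has norm at most $3\delta r_k<1$ and coordinates $(a,b)=(-sr_k/b_k,s)$.
Thus $R_{x_k}(s\alpha_k\eta_k)=\varrho(s)e^{i\delta s}x_k/r_k$, where
\begin{align*}
\varrho(s)&=1+\frac{r_k}{b_k}\bigl(z_k\chi(s)-s\omega(s)\bigr)+\nu s^2(1-s)^2,\\
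\varrho'(s)&=-\frac{r_k}{b_k}(1-s)\bigl(1+(6z_k-9)s\bigr)+2\nu s(1-s)(1-2s).
\end{align*}
Since $\chi(1)=0$ and $\omega(1)=-1$, we get
\[
r_{k+1}=1+r_k/b_k,\qquad r_k-r_{k+1}=(z_k-1)r_k/b_k>0 .
\]
Hence $q:=r_{k+1}/r_k\in[1-4\delta,1]$.
As $p_k=r_k^2$,
\[
\Delta_k\ge r_{k+1}(r_k-r_{k+1})=q(z_k-1)\alpha_kp_k\ge c_1\alpha_kp_k .
\]
From $\varrho'(1)=0$, and by differentiating $\tilde R$ with respect to $a$, we find
\[
\xi_k=i\delta b_kx_{k+1},\qquad\tran_{\alpha_k\eta_k}(g_k)=-x_{k+1}/q .
\]
Neither vector has been lengthened, so scaling has no effect.
Moreover, $e_k=\phi_k'(\alpha_k)=0$.
Therefore,
\[
\beta_{k+1}^{\mathrm{HZ}}=\frac{r_{k+1}^2(1+1/q)}{r_k^2}=q(1+q)\ge\frac{21}{16},
\]
and truncation has no effect either.
It follows that $b_{k+1}=q(1+q)b_k$ and $z_{k+1}=1+q$.
This proves \eqref{eq:ind}, and it also shows that $b_k\to\infty$ and $r_k\to1$.

(i) For $\nu=0$ and $k\ge1$, we have $z_k\ge7/4$, so $\varrho$ decreases on $[0,1]$ to $r_{k+1}>0$.
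Thus \eqref{eq:E} holds with $K=1$ for any $t_k$.
For $k=0$, it is vacuous with $\bar\alpha=1$ and $t_0=\alpha_0$.

(ii) For $\nu=1$, $|x|=1$, and small $s$,
\[
|R_x(sv)|=1+sa\,\omega(sb)+s^2b^2(1-sb)^2 .
\]
The first derivative at $s=0$ is $a$.
If $a=0$, the second derivative is $2b^2$, which is nonzero for $v\ne0$.
Hence every point of the unit circle has type at most $2$.
\end{proof}

\section{Conclusion}\label{sec:5}
The global convergence of the untruncated HZ-type RCG method requires neither strong convexity nor the exponential map.
Given a compact sublevel set and a bracketing line search with a capped first trial step, finite type suffices, and it holds for every smooth function after almost every perturbation of the retraction.
Theorem \ref{thm:counter} shows that ``almost every'' cannot be improved to ``every''.

Two questions remain open.
We do not know whether finite type implies $\norm{g_k}\to0$ when the retraction does not follow geodesics, or whether the exponent $1/m$ in Theorem \ref{thm:main}(iii) is optimal.

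\end{document}
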